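# Minimax Limits of Joint Graph Estimation in Low-Noise Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian multivariate regression has two marginal graphs, one for the $p$ predictors and one for the $q$ responses. We ask two questions: (a) how much is lost by estimating them separately; (b) whether the regression must be learned before one graph can help the other. We assume bounded degrees and eigenvalues, $q\le p$ of the same order, a noise fraction of at most $\delta$, and an incoherence condition on the regression. The precision matrices are estimated up to scale in squared Frobenius loss. Separate estimation has rate $p\log p/n$. If the coefficient matrix has $s$-sparse rows and columns and $n\gtrsim s^2\log p$, a polynomial-time joint estimator attains $\delta p\log p/n$. This is optimal under a divisibility condition on $(p,q)$ that requires $s\gtrsim\log^6p$. If $p=q$ and the coefficients need not be sparse, the minimax rate is $\min\{1,\delta(1+p/n)\}\,p\log p/n$ for $n\gtrsim\sqrt p\log p$. For $\log p\lesssim n\lesssim\sqrt p$ it is $p\log p/n$, even without noise.

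**Keywords:** Graphical structure, Incoherence, Minimax lower bound, Multivariate regression, Paired data.

## 1 Introduction

Many studies record two large sets of variables on the same subjects, with one set largely explained by the other. Each set has its own conditional independence graph. Yang, Xia and Yang (2020) argued that the two graphs interact through the regression. They proposed Interaction Pursuit Biconvex Optimization (IPBO), which estimates the coefficient matrix $B$ together with the marginal precision matrices $\Omega$ and $\Theta$. Their error bound for $B$ has the order of the Lasso bound. In computation they estimate the two graphs separately, and report that iterating the joint objective changes little. This leaves open how much the interaction is worth.

The literature on a single graph is well developed. With bounded degree, the squared Frobenius rate $p\log p/n$ is attainable and optimal (Rothman et al., 2008; Cai, Liu and Zhou, 2016). Work on multivariate regression mostly concerns the graph of the noise (Rothman, Levina and Zhu, 2010). Joint estimators of several graphs borrow strength from similarity between the graphs (Danaher, Wang and Witten, 2014). The closest work we know treats dependent samples on the same variables, through fusion penalties or a shared component (Caballe, Bochkina and Mayer, 2016; Xie, Liu and Valdar, 2016; Ranciati and Roverato, 2023).

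This paper studies a different source of information. Suppose that the regression turns sparse perturbations of $\Omega$ into dense perturbations of $\Theta$. The zeros of each matrix then constrain the nonzero entries of the other. The principle is related to seemingly unrelated regressions (Zellner, 1962) and to demixing under a random rotation (McCoy and Tropp, 2014). Under the conditions of Section 3, we obtain the following minimax rates, where $\delta$ bounds the noise fraction.

| Setting | Sample size | Rate |
|---|---|---|
| Separate estimation | $n\gtrsim\log p$ | $p\log p/n$ |
| Sparse $B$, with $p,q,s$ as in Theorem 1(ii) | $n\gtrsim s^2\log p$ | $\delta\,p\log p/n$ |
| General $B$, $p=q$ | $n\gtrsim\sqrt p\log p$ | $\min\{1,\delta(1+p/n)\}\,p\log p/n$ |
| General $B$, $p=q$ | $\log p\lesssim n\lesssim\sqrt p$ | $p\log p/n$ |

The gain over the single-graph rate is therefore unbounded as $\delta\to0$. It can occur even when $B$ cannot be estimated. We also show that the graph error of IPBO, with graphical Lasso penalty at most one, does not vanish with $\delta$, whether or not the algorithm is iterated.

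Section 2 constructs the estimators, and Section 3 states the bounds. Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Methods

Consider the model
$$Y=XB+E,$$
where $X\in\mathbb R^{n\times p}$ and $E\in\mathbb R^{n\times q}$ are independent, with i.i.d. rows from $\mathcal N_p(0,\Sigma)$ and $\mathcal N_q(0,\Lambda)$. A row of $Y$ has covariance $\Xi=\Lambda+B^T\Sigma B$. Set
$$\Omega=\Sigma^{-1},\quad\Theta=\Xi^{-1},\quad N=p+q,\quad\lambda=\sqrt{\log p/n},$$
$$K=\operatorname{diag}(\Omega,\Theta),\quad\mu=\operatorname{tr}K/N,\quad K^\circ=K/\mu .$$
Our target is $K^\circ$. It determines both graphs and all partial correlations, and it gives the Laplacians of IPBO up to a factor that the tuning parameters absorb.

Let $\mathcal M$ be the space of symmetric matrices $M=\operatorname{diag}(M_1,M_2)$ with blocks of sizes $p$ and $q$. Let $\mathcal M_D$ consist of those with at most $D$ nonzero off-diagonal entries per row. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry.

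Split the sample into four equal parts, numbered $0$ to $3$. When describing and analysing the estimators, we let $n$ be the size of one part, which affects only constants. Part 0 supplies initial estimates, marked by a tilde (Section 2.3). We improve them by approximately solving an equation $g(M)=0$ over sparse $M$. The noise bound $\delta$ and the constants $d,L,\tau$ of Section 3 are treated as known.

### 2.1 Sparse structure for $B$

When the noise is small, the sampling errors of $Y^TY$ and $\tilde B^TX^TX\tilde B$ nearly cancel. Using part 1, define
$$\hat V=(Y^TY-\tilde B^TX^TX\tilde B)/n,\qquad F(M)=M_2^{-1}-\tilde B^TM_1^{-1}\tilde B .$$
Given part 0, $\hat V$ is unbiased for $F(K)$, whatever the error in $\tilde B$. When $\tilde B=B$, the derivative of $F$ at $K$ is
$$\mathcal L(M)=B^T\Sigma M_1\Sigma B-\Xi M_2\Xi .$$
We estimate its adjoint by $\tilde{\mathcal L}^*(V)=\operatorname{diag}(\tilde\Omega^{-1}\tilde BV\tilde B^T\tilde\Omega^{-1},\,-\tilde\Theta^{-1}V\tilde\Theta^{-1})$ and put
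$$g(M)=\tilde{\mathcal L}^*\{F(M)-\tilde\mu\hat V\}+(\operatorname{tr}M/N-1)I.\tag{1}$$

### 2.2 General $B$

Let $p=q$. Without noise, $X\Omega X^T=Y\Theta Y^T$. These are $n(n+1)/2$ linear equations for $K$ that do not involve $B$. Noise biases their least squares solution, and a cubic term corrects the bias.

Let $J=\operatorname{diag}(I_p,-I_q)$, and let $\Pi$ be the orthogonal projection onto $\mathcal M$. Let $Z_i$ be the matrix $(X,Y)$ from part $i$, and let $S_i=Z_i^TZ_i/n$. Put $\check K=\tilde K$ if $\delta\ge\lambda^2$, and $\check K=0$ otherwise. Define
$$g(M)=\Pi\{JS_1JMS_2-\tilde\mu^{-1}S_1J\check KS_3J\check KS_2\}+(\operatorname{tr}M/N-1)I.\tag{2}$$

### 2.3 Computational Algorithm

Set $\nu_1=\tau/(4L^2)$, $\nu_2=3L^6$, $\theta=\nu_1/\nu_2$ and $d'=d+\lceil32d/\theta^2\rceil$. Let $C_1$ and then $C_2$ be sufficiently large constants.

**Step 1.** Given $(S,v,u)$, minimize $\|w\|_1$ subject to $\|Sw-v\|_\infty\le u$, and delete the entries of size at most $4L\sqrt{d+1}\,u$. Apply this rule to part 0 as follows.

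- For column $j$ of $\tilde\Omega$, use $(X^TX/n,\ e_j,\ C_1\lambda)$.
- For column $k$ of $\tilde\Theta$, use $(Y^TY/n,\ e_k,\ C_1\lambda)$.
- For column $k$ of $\tilde B$, needed only in (1), use $(X^TX/n,\ X^TY_k/n,\ C_1\sqrt\delta\lambda)$.

Symmetrize $\tilde\Omega$ and $\tilde\Theta$ by averaging with their transposes. Set $\tilde K=\operatorname{diag}(\tilde\Omega,\tilde\Theta)$, $\tilde\mu=\operatorname{tr}\tilde K/N$ and $K^{(0)}=\tilde K/\tilde\mu$.

**Step 2.** Form $V=K^{(t)}-g(K^{(t)})/\nu_2$ and keep its diagonal. Visit the off-diagonal pairs of each block in decreasing order of absolute value. Keep a pair unless one of its endpoints already has $d'$ kept pairs, and set all other entries to zero.

**Step 3.** Clip each entry to within $C_2\lambda$ of the corresponding entry of $K^{(0)}$. Call the result $K^{(t+1)}$ and return to Step 2.

Step 1 follows Candès and Tao (2007) and Cai, Liu and Luo (2011). Step 2 adapts hard thresholding with an enlarged support (Jain, Tewari and Kar, 2014) to a degree constraint. Each step takes polynomial time.

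## 3 Theoretical Result

Fix $d\ge1$, $L\ge2$, $0<\tau\le\tau_0(L)$ and $D\ge2d'+d$, where $\tau_0(L)$ is given by Proposition 1. Positive constants $c,C$ depend only on these four numbers, and $p$ is assumed to exceed such a constant. The parameter $\delta\in[0,1/2]$ may vary with $n$ and $p$.

**Condition 1.** *Bounded degree and low noise:*
$$p/L\le q\le p,\qquad K\in\mathcal M_d,\qquad L^{-1}I\preceq K\preceq LI,\qquad\Lambda\preceq\delta\,\Xi .$$

**Remark 1.** The last inequality says that the predictors explain at least a fraction $1-\delta$ of the variance of every linear combination of responses. It forces $B$ to have rank $q$. We therefore measure the sparsity of $B$ per row and column, whereas Yang, Xia and Yang (2020) bound its total number of nonzero entries.

**Condition 2.** *Incoherence: for all $M\in\mathcal M_D$,*
$$\|\mathcal L(M)\|_F^2+(\operatorname{tr}M)^2/N\ge\tau\|M\|_F^2 .$$

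**Remark 2.** Apart from rescaling, a sparse change in $\Omega$ must not induce a nearly sparse change in $\Theta$. Section 4 shows that this holds for a randomly oriented regression, whatever the two graphs are. It also shows that the condition cannot be dropped.

Let $\mathcal C(\delta)$ be the class of models satisfying both conditions. Let $\mathcal C(\delta,s)$ be the subclass in which each row and column of $B$ has at most $s$ nonzero entries. Lower bounds are stated for the weaker loss
$$\ell(\hat\Theta)=\inf_{t>0}\|t\hat\Theta-\Theta\|_F^2 .$$
For any $\hat K\in\mathcal M$ we have $\ell(\hat K_2)\le L^2\|\hat K-K^\circ\|_F^2$. We call $r$ a *lower bound* on a class if every estimator has $P\{\ell(\hat\Theta)\ge r\}\ge1/2$ at some model in the class.

**Theorem 1.**

*(i) Let $n\ge Cs^2\log p$ and use (1). At every model in $\mathcal C(\delta,s)$, with probability at least $1-1/p$,*
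$$\|K^{(t)}-K^\circ\|_F^2\le C(\delta+e^{-ct})\frac{p\log p}{n}\quad\text{for all }t\ge0 .$$

*(ii) Let $n\ge\log p$. Suppose $p=hb$ and $q=ha$ for integers $h,a,b$ with $C\log^3p\le b\le\sqrt{s/2}$. Then $c\,\delta p\log p/n$ is a lower bound on $\mathcal C(\delta,s)$.*

*(iii) In the setting of (ii), $c\,p\log p/n$ is a lower bound for estimators that use only $Y$.*

**Remark 3.** For $\delta>0$, $O(\log(1/\delta))$ iterations suffice. The assumptions allow $p$ to grow exponentially in a power of $n$. If all edges of $K^\circ$ have size at least $\kappa$, thresholding at $\kappa/2$ then misclassifies $O(\delta p\log p/(n\kappa^2))$ pairs. Hence all but $o(p)$ pairs are correct once $\kappa\gg\sqrt{\delta\log p/n}$.

**Theorem 2.** *Let $p=q$, $n\ge C\log p$ and $\epsilon=\min\{1,\delta(1+p/n)\}$.*

*(i) Let $n\ge C\sqrt p\log p$ and use (2). At every model in $\mathcal C(\delta)$, with probability at least $1-1/p$,*
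$$\|K^{(t)}-K^\circ\|_F^2\le C(\epsilon+e^{-ct})\frac{p\log p}{n}\quad\text{for all }t\ge0 .$$

*(ii) The quantity $c\,\epsilon p\log p/n$ is a lower bound on $\mathcal C(\delta)$.*

*(iii) If $n\le c\sqrt p$, then $c\,p\log p/n$ is a lower bound on $\mathcal C(\delta)$, including when $\delta=0$. The initial estimate $K^{(0)}$ attains this order.*

**Remark 4.** Without noise, the iterates converge exactly to $K^\circ$ from $C\sqrt p\log p$ observations. The same order appears in the sketching theorem of Dasarathy et al. (2013) for matrices with sparse rows and columns. That theorem uses designed binary sketching matrices. Here the sketch is formed by the data, and the two blocks are coupled through an unknown $B$.

The Laplacian penalty of IPBO involves only the off-diagonal entries of $\Theta$. Thus its first-stage estimate, each later iterate, and the $\Theta$-component of any global solution minimize an objective of the form
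$$\operatorname{tr}(Y^TY\Theta)/n-\log\det\Theta+\lambda_2\|\Theta\|_1+\phi(\Theta),\tag{3}$$
where $\phi$ is a data-dependent function of the off-diagonal entries.

**Theorem 3.** *Suppose Condition 1 holds. With probability at least $1-C/p$, every positive definite minimizer of (3), for every such $\phi$ and every $\lambda_2\in[0,1]$, satisfies*
$$\ell(\hat\Theta)\ge c\min(1,p/n).$$

**Remark 5.** This bound does not depend on $\delta$, while the upper bounds in Theorems 1(i) and 2(i) vanish as $\delta\to0$ and $t\to\infty$. So close agreement between the two-stage and iterated versions of IPBO does not show that separate estimation is efficient.

## 4 Examples

The first example verifies Condition 2 and underlies the lower bounds of Theorems 1 and 2. The other two mark the limits of the gain.

**Example 1.** Let $p=hb$ and $q=ha$, with $p/L\le q\le p$ and $b\ge3$. There is a $b$-regular bipartite multigraph on $h+h$ vertices whose nontrivial adjacency eigenvalues are at most $2\sqrt{b-1}$ in absolute value (Marcus, Spielman and Srivastava, 2015, Theorem 1.1). Identify its edges with the $p$ coordinates. The left vertices partition the coordinates into blocks of size $b$, and so do the right vertices.

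Let $R_1$ and $R_2$ be block diagonal for the left and right partitions, with independent Haar blocks in $SO(b)$. Select $a$ coordinates from each right block, and let $R\in\mathbb R^{p\times q}$ consist of those columns of $R_1R_2$. Given $K$, put
$$\rho=\sqrt{1-\delta},\qquad B=\rho\,\Omega^{1/2}R\,\Xi^{1/2},\qquad\Lambda=\delta\,\Xi.\tag{4}$$
If $h=1$ and $p=q$, then $R$ is Haar distributed on $SO(p)$. If $\Omega=I$ and the graph of $\Theta$ is a matching, each row and column of $B$ has at most $2b^2$ nonzero entries.

**Proposition 1.** *There is $\tau_0(L)>0$ such that, if $b\ge C\log^3p$, the following holds with probability at least $1-1/p$ over $R$. For every $K$ allowed by Condition 1 and every $\delta\in[0,1/2]$, model (4) satisfies Condition 2 with $\tau=\tau_0(L)$.*

**Example 2.** Let $B=\rho I$, $\Omega=\Theta$ and $\Lambda=\delta\Xi$. The data can be generated from $2n$ independent draws from $\mathcal N(0,\Xi)$, so the single-graph rate cannot be improved, however small $\delta$ is. Condition 1 alone is therefore insufficient.

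**Example 3.** Knowing both graphs need not improve the rate for $B$. Let $\Omega$ and $\Theta$ be identity matrices, let $B$ have $m\le\sqrt p$ entries equal to $\kappa$ and all others zero, and let $\Lambda=I-B^TB$. If $m\kappa^2\le1/2$, the Kullback–Leibler divergence from $B=0$ is $-\frac n2\log\det(I-B^TB)\le nm\kappa^2$. The standard Fano argument over supports gives squared error of order at least $m\log(pq)/n$ when $m\log(pq)\le n$. Thus the bound of Yang, Xia and Yang (2020) for $B$ cannot be lowered in general.

## 5 Summary

Under Conditions 1 and 2, the interaction between the two marginal graphs changes the minimax rate for estimating them. With sparse coefficients, in the range of Theorem 1, the rate is multiplied by $\delta$. With general square coefficients, a gain first becomes possible between $n\asymp\sqrt p$ and $n\asymp\sqrt p\log p$.

We have not closed this logarithmic window or tracked the dependence on $d$. Adaptation to unknown $\delta$, and general coefficients with $q<p$, also remain open.

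## Supplementary Material

### A Tools

We use the following known results.

**(T1) Bernstein's inequality.** For $n\ge\log p$ i.i.d. centered Gaussian pairs $(U_i,V_i)$, with probability at least $1-p^{-4}$,
$$\Big|n^{-1}\sum_iU_iV_i-EU_1V_1\Big|\le C\lambda\operatorname{sd}(U_1)\operatorname{sd}(V_1).$$

**(T2) Gaussian matrices.** With probability at least $1-2e^{-t^2/2}$, a standard Gaussian $n\times k$ matrix has norm at most $\sqrt k+\sqrt n+t$ and, if $n\le k$, least singular value at least $\sqrt k-\sqrt n-t$.

**(T3) Krahmer, Mendelson and Rauhut (2014, Theorem 3.1).** Let a family $\mathcal A$ of matrices have Frobenius radius $f$ and operator radius $u$. Let $\gamma=\int_0^u\sqrt{\log\mathcal N(v)}\,dv$, where $\mathcal N(v)$ is its covering number in operator norm. For a standard Gaussian vector $\xi$,
$$\sup_{A\in\mathcal A}\big|\|A\xi\|^2-\|A\|_F^2\big|\le C\{\gamma(\gamma+f)+fu\}+t$$
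except with probability $2\exp[-c\min\{t^2/(u^2(\gamma+f)^2),\,t/u^2\}]$.

**(T4) Meckes (2019, Theorem 5.17).** Give a product of copies of $SO(b)$, $b\ge3$, the Haar measure and the $\ell_2$-sum of Frobenius metrics. A 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-cbt^2}$.

We also use that, for $M\in\mathcal M_D$ and any matrix $V$,
$$\|M\|\le(D+1)\|M\|_{\max},\qquad|\langle V,M\rangle|\le C\sqrt p\,\|V\|_{\max}\|M\|_F.\tag{5}$$

### B Analysis of the algorithm

**Lemma 1.** *Suppose Condition 1 holds and $n\ge C\log p$. With probability at least $1-Cp^{-2}$, the support of $\tilde K$ is contained in that of $K$, and*
$$\|\tilde K-K\|+|\tilde\mu-\mu|\le C\lambda,\qquad\|K^{(0)}-K^\circ\|_{\max}\le C_2\lambda .$$
*In the setting of Theorem 1(i), also $\|\tilde B-B\|\le Cs\sqrt\delta\lambda$.*

*Proof.* By (T1), every true column is feasible in Step 1, and both sample covariances have entrywise error at most $C\lambda$. Consider a true column of $\Omega$ or $B$ with at most $k$ nonzero entries, and let $z$ be the error before deletion. Minimality of the $\ell_1$ norm gives $\|z\|_1\le2k\|z\|_\infty$. The rows of $\Omega$ have $\ell_1$ norm at most $L\sqrt{d+1}$, so
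$$\|z\|_\infty\le L\sqrt{d+1}\,\|\Sigma z\|_\infty\le L\sqrt{d+1}\,(2u+Ck\lambda\|z\|_\infty).$$
Since $k\lambda$ is small, $\|z\|_\infty\le4L\sqrt{d+1}\,u$. Deletion removes all false entries and at most doubles this bound. The same argument applies to $\Theta$. A matrix with at most $k$ nonzero entries per row and column has norm at most $k$ times its largest entry, and the claims follow. ∎

**Lemma 2.** *Work on the event of Lemma 1. Let $\mathcal H$ be self-adjoint on $\mathcal M$, with $\nu_1\|M\|_F^2\le\langle M,\mathcal HM\rangle\le\nu_2\|M\|_F^2$ on $\mathcal M_D$. Suppose that*
$$|\langle g(K^\circ+\Delta)-\mathcal H\Delta,M\rangle|\le(r+\nu_1\|\Delta\|_F/2)\|M\|_F\tag{6}$$
*for all $M,\Delta\in\mathcal M_D$ with $\|\Delta\|_{\max}\le2C_2\lambda$. Then*
$$\|K^{(t)}-K^\circ\|_F\le C(1-\theta/4)^t\lambda\sqrt p+8r/\nu_1 .$$

*Proof.* Put $\Delta_t=K^{(t)}-K^\circ$. Step 3 projects onto a box containing $K^\circ$. It therefore cannot increase the error, and $\|\Delta_t\|_{\max}\le2C_2\lambda$. It creates no nonzero entry outside the support of $K$.

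Let $\mathcal S$ be the subspace of $\mathcal M$ supported on the diagonal, the true edges, and the pairs kept in the current or previous iteration. Then $\Delta_t\in\mathcal S\subset\mathcal M_D$. Let $U$ be the projection of $V-K^\circ$ onto $\mathcal S$. The compression of $\mathcal H$ to $\mathcal S$ has spectrum in $[\nu_1,\nu_2]$, so (6) gives
$$\|U\|_F\le(1-\theta/2)\|\Delta_t\|_F+r/\nu_2 .$$

A discarded true edge has an endpoint with at least $d'-d$ kept false pairs, each at least as large in $V$. Bound its squared entry by the average of their squared entries. Each false pair is used at most $2d$ times, and $V=U$ on kept false pairs. The entries of $V$ on discarded true edges therefore have Frobenius norm at most
$$\sqrt{2d/(d'-d)}\,\|U\|_F\le\theta\|U\|_F/4 .$$
Hence
$$\|\Delta_{t+1}\|_F\le(1+\theta/4)\|U\|_F\le(1-\theta/4)\|\Delta_t\|_F+2r/\nu_2 .$$
Iterate this inequality, starting from $\|\Delta_0\|_F\le C\lambda\sqrt p$. ∎

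### C Proof of Theorem 1(i)

Take $\mathcal HM=\mu^2\mathcal L^*\mathcal L(M)+(\operatorname{tr}M/N)I$. It satisfies the bounds in Lemma 2 by Condition 2, because $\mu\in[1/L,L]$ and $\|\Sigma B\|,\|\Xi\|\le L$.

Condition on part 0, on the event of Lemma 1. Let $K'=K^\circ+\Delta$ with $\Delta$ as in (6). By (5), $\|\Delta\|\le C\lambda$, so $K'$ is invertible and
$$F(K')-F(K^\circ)=\tilde B^T(K_1')^{-1}\Delta_1(K_1^\circ)^{-1}\tilde B-(K_2')^{-1}\Delta_2(K_2^\circ)^{-1}.$$
Here $(K^\circ)^{-1}=\mu\operatorname{diag}(\Sigma,\Xi)$. The matrices $(K')^{-1}$, $\tilde K^{-1}$ and $\tilde B$ are bounded and lie within $Cs\lambda$ of $(K^\circ)^{-1}$, $K^{-1}$ and $B$ in operator norm. Replacing them one at a time gives
$$\|g(K')-g(K^\circ)-\mathcal H\Delta\|_F\le Cs\lambda\|\Delta\|_F\le\nu_1\|\Delta\|_F/2 .$$

Next, $F(K^\circ)=\mu F(K)$, so
$$g(K^\circ)=\tilde{\mathcal L}^*\big[(\mu-\tilde\mu)F(K)+\tilde\mu\{F(K)-\hat V\}\big].$$
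For an observation $(x,y)$ in part 1, put $\tilde e=y-\tilde B^Tx$. Its covariance is $\Lambda+(B-\tilde B)^T\Sigma(B-\tilde B)\preceq C\delta I$, and
$$yy^T-\tilde B^Txx^T\tilde B=\tilde ey^T+\tilde B^Tx\tilde e^T .$$
Taking expectations gives $\|F(K)\|\le C\sqrt\delta$. By (T1), for fixed bounded $u,v$,
$$|u^T\{\hat V-F(K)\}v|\le C\sqrt\delta\lambda$$
with probability at least $1-2p^{-4}$. Each entry of $\tilde{\mathcal L}^*(V)$ has the form $u^TVv$ with such vectors. A union bound gives $\|g(K^\circ)\|_{\max}\le C\sqrt\delta\lambda$. By (5), inequality (6) holds with $r=C\lambda\sqrt{\delta p}$, and Lemma 2 applies. ∎

### D Proof of Theorem 2(i)

Let $\Psi$ be the covariance of $(x,y)$, so that $\|\Psi\|\le2L$. Write $Z_i=G_i\Psi^{1/2}$ with independent standard Gaussian matrices $G_i$.

**Lemma 3.** *If $n\ge C\sqrt p\log p$, then with probability at least $1-p^{-2}$, for all $M\in\mathcal M_{2D}$,*
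$$\Big|n^{-2}\|Z_1MZ_2^T\|_F^2-\|\Psi^{1/2}M\Psi^{1/2}\|_F^2\Big|\le\nu_1\|M\|_F^2/2 .$$

*Proof.* Put $\eta=\max(\lambda,p^{-1/2})$ and $\|M\|_\eta=\|M\|_{\max}+\eta\|M\|_F$. Consider a fixed linear map $U$, with values in matrices with $N$ rows, such that
$$\|U(M)\|_F\le C\|M\|_F,\qquad\|U(M)\|\le C\|M\|_\eta\qquad(M\in\mathcal M_{4D}).\tag{7}$$

Let $\mathcal T=\{M\in\mathcal M_{2D}:\|M\|_F\le1\}$, and let $\mathcal N(v)$ be its covering number in $\|\cdot\|_\eta$, with centers in $\mathcal T$. Counting supports and using volumetric nets gives $\log\mathcal N(v)\le Cp\log(p/v)$ for $v\le2$.

For $4\eta\le v\le2$, delete the entries smaller than $v/4$. This moves $M$ by at most $v/2$ and leaves at most $16/v^2$ entries. In this range, therefore, $\log\mathcal N(v)\le Cv^{-2}\log p$.

The family $\{n^{-1/2}I_n\otimes U(M)^T:M\in\mathcal T\}$ thus has $f\le C$, $u\le C/\sqrt n$ and
$$\gamma\le\frac{C}{\sqrt n}\big(\eta\sqrt{p\log p}+\log^{3/2}p\big)\le C\Big(\frac{\sqrt p\log p}{n}+\frac{\log^{3/2}p}{\sqrt n}\Big).$$
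Our assumptions make $\gamma$ as small as required. By (T3), a standard Gaussian $n\times N$ matrix $G$ satisfies
$$\sup_{M\in\mathcal T}\big|\|GU(M)\|_F^2/n-\|U(M)\|_F^2\big|\le\nu_1/4$$
with probability at least $1-2e^{-cn}$.

Apply this first with $G=G_2$ and $U(M)=\Psi^{1/2}M\Psi^{1/2}$, for which (7) follows as in (5). Then condition on $Z_2$ and apply it with $G=G_1$ and $U(M)=\Psi^{1/2}MZ_2^T/\sqrt n$. The two conclusions add up to the lemma, provided that the second map satisfies (7).

To check this, let $k=\lceil n/\log p\rceil$. By (T2) and a union bound, with probability at least $1-e^{-n}$, every submatrix of $Z_2/\sqrt n$ with at most $k$ columns has norm at most $C$. Let $m_j$ be the squared norm of column $j$ of $M\in\mathcal M_{4D}$. Cauchy–Schwarz within rows gives
$$\|Mv\|^2\le(4D+1)\sum_jm_jv_j^2 .$$
Summing over the rows $v$ of $Z_2/\sqrt n$ proves the first part of (7). For the second, take $v=Z_2^Tz/\sqrt n$ with $\|z\|=1$. Sort the $m_j$ in decreasing order and group them in runs of length $k$. The maximum in each later run is at most the mean of the preceding run. Hence
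$$\sum_jm_jv_j^2\le C\big(\max_jm_j+\|M\|_F^2/k\big)\le C\|M\|_\eta^2 .\qquad∎$$

We now prove the theorem. On the event of Lemma 1, every iterate is within $C\lambda\sqrt p$ of $K^\circ$ by clipping and bounded degree. We may therefore assume $\epsilon=\delta(1+p/n)\le1$.

*Curvature.* Take $\mathcal HM=\Pi(J\Psi JM\Psi)+(\operatorname{tr}M/N)I$. It is self-adjoint, and
$$\langle M,\mathcal HM\rangle=\|\Psi^{1/2}JM\Psi^{1/2}\|_F^2+(\operatorname{tr}M)^2/N .$$
The lower right block of $\Psi JM\Psi$ is $\mathcal L(M)$. Condition 2 and $\|\Psi\|\le2L$ therefore give the bounds required by Lemma 2. Also,
$$\langle JS_1J\Delta S_2,M\rangle=n^{-2}\langle Z_1J\Delta Z_2^T,Z_1JMZ_2^T\rangle .$$
By Lemma 3 and polarization, for $M,\Delta\in\mathcal M_D$,
$$|\langle g(K^\circ+\Delta)-g(K^\circ)-\mathcal H\Delta,M\rangle|\le\nu_1\|\Delta\|_F\|M\|_F/2 .$$

*Bias.* Let $Q=\Sigma^{1/2}B\Theta^{1/2}$ and $\Psi_0=K^{1/2}\Psi K^{1/2}$. Then
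$$\Psi_0=\begin{pmatrix}I&Q\\Q^T&I\end{pmatrix},\qquad(J\Psi_0)^2=\operatorname{diag}(I-QQ^T,\ I-Q^TQ).$$
So $(J\Psi_0)^2$ and $\Psi_0(J\Psi_0)^2$ have the same diagonal blocks. Multiplying by $K^{-1/2}$ on both sides yields
$$\Pi(J\Psi JK\Psi)=\Pi(\Psi JK\Psi JK\Psi).\tag{8}$$

Put $A=\Psi^{1/2}JK\Psi^{1/2}$, and define $\check A$ in the same way from $\check K$. The matrix $A$ is symmetric, and $A^2$ has the eigenvalues of $(J\Psi_0)^2$. Since $Q$ is square and $I-Q^TQ=\Theta^{1/2}\Lambda\Theta^{1/2}\preceq\delta I$, we have $\|A\|\le\sqrt\delta$. In both cases of the definition of $\check K$,
$$\|\check A-A\|\le C\min(\lambda,\sqrt\delta).$$
It follows that $\|\check A\|\le C\sqrt\delta$ and $\|\tilde\mu^{-1}\check A^2-\mu^{-1}A^2\|\le C\lambda\sqrt\delta$.

*Fluctuation.* Put $W_i=G_i^TG_i/n$. By (8),
$$g(K^\circ)=\Pi\Big\{\mu^{-1}J\Psi^{1/2}(W_1AW_2-A)\Psi^{1/2}-\Psi^{1/2}\big(\tilde\mu^{-1}W_1\check AW_3\check AW_2-\mu^{-1}A^2\big)\Psi^{1/2}\Big\}.$$
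Expand
$$W_1AW_2-A=(W_1-I)AW_2+A(W_2-I),$$
$$W_1\check AW_3\check AW_2-\check A^2=(W_1-I)\check AW_3\check AW_2+\check A(W_3-I)\check AW_2+\check A^2(W_2-I).$$
For vectors $u,v$ independent of $W_i$, (T1) and (T2) give, with probability at least $1-Cp^{-4}$,
$$|u^T(W_i-I)v|\le C\lambda\|u\|\|v\|,\qquad\|W_iv\|\le\|G_i\|\|G_iv\|/n\le C\sqrt{1+p/n}\,\|v\| .$$
Apply these bounds to each term from right to left, starting with columns of $\Psi^{1/2}$. Each factor $AW_i$ or $\check AW_i$ contributes at most $C\sqrt\epsilon$. A union bound gives $\|g(K^\circ)\|_{\max}\le C\lambda\sqrt\epsilon$. Thus (6) holds with $r=C\lambda\sqrt{\epsilon p}$, and Lemma 2 finishes the proof. ∎

### E Proof of Proposition 1

Let $\Phi(M)=R^TM_1R-M_2$, so that $\Phi(I)=0$. We first show that, for any fixed $D'$ and $b\ge C(D',L)\log^3p$, with probability at least $1-1/p$,
$$\min_t\|M-tI\|_F\le2L\|\Phi(M)\|_F\qquad(M\in\mathcal M_{D'}).\tag{9}$$
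By subtracting a multiple of $I$, it suffices to treat $\operatorname{tr}M_1=0$.

*Expectation.* The matrix $E(R_2^TR_1^TM_1R_1R_2)$ is diagonal. Its diagonal is obtained by averaging that of $M_1$ over left blocks and then over right blocks. The eigenvalue bound for the multigraph gives
$$\|E(R^TM_1R)\|_F\le2b^{-1/2}\|M_1\|_F .$$

Put $T=R_1^TM_1R_1$, and let $P$ project onto the selected columns of $R_2$. Then $\|R^TM_1R\|_F^2=\operatorname{tr}(TPTP)$. Write $P=(q/p)I+P'$. The blocks $P'_v$ are independent, centered, traceless and invariant in law under conjugation by $SO(b)$. This action is irreducible on traceless symmetric matrices, so $P'_v$ is isotropic on that space. Summing over an orthonormal basis shows that, given $T$,
$$E\operatorname{tr}(T_{vv}P'_vT_{vv}P'_v)$$
is a nonnegative multiple of $\frac12(\operatorname{tr}T_{vv})^2+(\frac12-\frac1b)\|T_{vv}\|_F^2$. Terms involving two different blocks have mean zero. Hence $E\|R^TM_1R\|_F^2\ge(q/p)^2\|M_1\|_F^2$, and
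$$E\|\Phi(M)\|_F^2\ge(L^{-2}-2b^{-1/2})\|M\|_F^2.\tag{10}$$

*Uniform deviation.* Let $\Gamma(M,M')=\langle\Phi(M),\Phi(M')\rangle-E\langle\Phi(M),\Phi(M')\rangle$. Replacing $R$ by $\bar R$ changes $\Phi(M)$ by at most $2\|M\|\|R-\bar R\|_F$ in Frobenius norm. It changes $\Phi(M')$ by at most $2\|M'\|_F\|R-\bar R\|_F$ in nuclear norm. So $\Gamma(M,M')$ is $C\|M\|\|M'\|_F$-Lipschitz in the Haar blocks.

Let $\mathcal S_j$ consist of the matrices in $\mathcal M_{D'}$ with entries $0,\pm1$ and at most $2^j$ nonzero entries on or above the diagonal. Then $\log|\mathcal S_j|\le C2^j\log p$. For $T\in\mathcal S_j$ and $T'\in\mathcal S_i$ with $i\le j$, the Lipschitz constant of $\Gamma(T,T')$ is at most $C2^{i/2}$. By (T4) and a union bound, with probability at least $1-1/p$, all such pairs satisfy
$$|\Gamma(T,T')|\le C2^{(i+j)/2}\sqrt{\log p/b}.$$

Order the absolute entries of $M$ on or above the diagonal as $m_1\ge m_2\ge\cdots$. The part of $M$ with ranks in $[2^j,2^{j+1})$ lies in $m_{2^j}\operatorname{conv}(\mathcal S_j)$. There are at most $C\log p$ nonzero parts, and $\sum_j2^jm_{2^j}^2\le2\|M\|_F^2$. Bilinearity and Cauchy–Schwarz give
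$$|\Gamma(M,M)|\le C\sqrt{\log^3p/b}\,\|M\|_F^2 .$$
Together with (10), this proves (9).

*Transfer to $\mathcal L$.* Below, $C_L$ depends only on $L$. For $M\in\mathcal M_D$, set
$$M'=\operatorname{diag}(\rho^2\Sigma^{1/2}M_1\Sigma^{1/2},\ \Xi^{1/2}M_2\Xi^{1/2}),$$
so that $\mathcal L(M)=\Xi^{1/2}\Phi(M')\Xi^{1/2}$. Fix $\zeta>0$. Approximating $x^{-1/2}$ on $[1/L,L]$ by a polynomial gives $M''\in\mathcal M_{D'}$ with $\|M'-M''\|_F\le\zeta\|M\|_F$, where $D'$ depends only on $d,D,L,\zeta$.

Apply (9) to $M''$ and put $M_0=\operatorname{diag}(\rho^{-2}\Omega,\Theta)$. For some $t$,
$$\|M-tM_0\|_F\le C_L\{\|\mathcal L(M)\|_F+\zeta\|M\|_F\}.$$
The spectrum of $M_0$ lies in $[1/L,2L]$, so $|t|N/L\le|\operatorname{tr}M|+\sqrt N\|M-tM_0\|_F$. Therefore
$$\|M\|_F\le C_L\{\|\mathcal L(M)\|_F+|\operatorname{tr}M|/\sqrt N+\zeta\|M\|_F\}.$$
Choosing $\zeta=1/(2C_L)$ proves the proposition, with $\tau_0$ depending only on $L$. ∎

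### F Proofs of the minimax lower bounds

*Reduction.* Let $k=\lfloor q/4\rfloor$. At most $2^k\lfloor k/2\rfloor!$ permutations of $\{1,\dots,k\}$ agree with a given one in at least $k/2$ places. Hence there is a set of at least $\exp(cp\log p)$ permutations, any two of which disagree in more than $k/2$ places. Draw $\pi$ uniformly from this set. Let $A_\pi$ be the $q\times q$ adjacency matrix of the matching $i\leftrightarrow k+\pi(i)$.

Use model (4) with $R$ independent of $\pi$, and with
$$\Omega=I,\qquad\Xi=I+\kappa A_\pi,\qquad0<\kappa\le1/2 .$$
For Theorem 2, take $h=1$. By Proposition 1, the model lies in the required class with probability at least $1-1/p$.

An estimate with $\ell(\hat\Theta)<k\kappa^2/4$ determines $\pi$. Indeed, suppose that $t\hat\Theta$ and $t'\hat\Theta$, with $t'\le t$, are this close to matrices $\Theta$ and $\Theta'$ from different permutations. Then $\|(t'/t)\Theta-\Theta'\|_F<\kappa\sqrt k$. This is impossible, because $\Theta'$ has more than $k$ entries of size at least $\kappa$ where $\Theta$ vanishes.

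By Fano's inequality, there is $c_0>0$ such that
$$I(\pi;\text{data})\le c_0\,p\log p\tag{11}$$
makes every decoder fail with probability at least $3/4$. Removing the models outside the class then shows that $cp\kappa^2$ is a lower bound. It remains to verify (11) in each case. We use that mutual information is at most the average divergence from any fixed law.

*Theorem 1(iii).* The divergence of the law of $Y$ from its law at $\kappa=0$ is
$$-\tfrac12nk\log(1-\kappa^2)\le np\kappa^2.\tag{12}$$
Take $\kappa^2=c\lambda^2$.

*Theorem 1(ii).* We may assume $\delta>0$ and reveal $R$. Given $x$, the response has law $\mathcal N(\rho\Xi^{1/2}R^Tx,\delta\Xi)$. The divergence of the sample from the model with $\kappa=0$ is at most
$$np\kappa^2+\frac n{2\delta}\|\Xi^{1/2}-I\|_F^2\le Cnp\kappa^2/\delta .$$
Take $\kappa^2=c\delta\lambda^2$.

*Theorem 2(ii).* If $n>p/2$, then $\epsilon\le3\delta$ and the preceding argument applies. Suppose $n\le p/2$ and $\delta>0$, and keep $R$ hidden. The matrix $V=Y\Theta^{1/2}$ is standard Gaussian and independent of $R$. Reversing the regression gives
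$$X=\rho VR^T+\sqrt\delta\,G,$$
with $G$ an independent standard Gaussian matrix. Since $R$ is Haar and $n<p$, the law of $X$ given $(\Theta,Y)$ is that of
$$\rho\,[H^{1/2},0]R^T+\sqrt\delta\,G,\qquad H=VV^T=Y\Theta Y^T.\tag{13}$$

At $\kappa=0$, the same representations hold with $Y$ and $H_0=YY^T$ in place of $V$ and $H$. By convexity, the divergence between the two conditional laws is at most
$$\frac1{2\delta}\min\{\|V-Y\|_F^2,\ \|H^{1/2}-H_0^{1/2}\|_F^2\}.$$
We have $H_0-H=\kappa VA_\pi V^T$. As $\operatorname{tr}A_\pi=0$,
$$E\|VA_\pi V^T\|_F^2=n(n+1)\|A_\pi\|_F^2\le n^2p .$$
The identity $H-H_0=H^{1/2}(H^{1/2}-H_0^{1/2})+(H^{1/2}-H_0^{1/2})H_0^{1/2}$ implies
$$\|H^{1/2}-H_0^{1/2}\|_F^2\le\|H-H_0\|_F^2/\lambda_{\min}(H).$$
By (T2), $\lambda_{\min}(H)\ge p/25$ outside an event of probability $2e^{-cp}$. On that event, use $\|V-Y\|_F\le\kappa\|V\|_F$ and Cauchy–Schwarz. The chain rule and (12) now give
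$$I(\pi;X,Y)\le np\kappa^2+Cn^2\kappa^2/\delta .$$
Take $\kappa^2=c\lambda^2\min(1,\delta p/n)$, which has order $\lambda^2\epsilon$.

*Theorem 2(iii).* Without noise, the data reveal $H$ exactly. We add continuous nuisance parameters to limit what $H$ says about $\pi$.

Let $m=n(n+1)/2\le p/2$. Give $m$ of the unmatched responses independent precisions $w_i$, uniform on $[1,1+n^{-1/2}]$, and call their data columns $y_1,\dots,y_m$. The reduction and (13) remain valid. Hence
$$I(\pi;X,Y)\le I(\pi;Y,H)\le np\kappa^2+I(\pi;H\mid Y).$$

Identify symmetric $n\times n$ matrices isometrically with $\mathbb R^m$. Given $(\pi,Y)$, the matrix $H$ is a translate of $Tw$, where $T$ is the $m\times m$ matrix with columns $y_iy_i^T$. Writing $\operatorname{ent}$ for differential entropy,
$$I(\pi;H\mid Y)\le\operatorname{ent}(H)-\operatorname{ent}(w\mid\pi,Y)-E\log|\det T| .$$
We bound the three terms in turn.

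First, each coordinate of $H$ has second moment at most $3p^2$, so $\operatorname{ent}(H)\le Cm\log p$.

Second, comparison with $w_i=1$ gives $I(w_i;y_i)\le\sup n(w_i-1)^2/4\le1/4$. Thus $\operatorname{ent}(w\mid\pi,Y)\ge-m(\frac12\log n+\frac14)$.

Third, $|\det T|$ is the product of the distances from each column to the span of the earlier ones. The $i$th distance is at least $|y_i^TQy_i|$, where $Q$ is a symmetric matrix determined by the earlier columns, orthogonal to them, and with $\|Q\|_F=1$. Some eigenvalue $\sigma$ of $Q$ has $|\sigma|\ge n^{-1/2}$. Condition on $w$, the earlier columns, and the components of $y_i$ orthogonal to the corresponding eigenvector. Then
$$|y_i^TQy_i|=|\sigma|\,|\xi^2-u|/w_i,$$
with $\xi$ standard normal and $u$ fixed. Since $\xi$ has bounded density, $\inf_uE\log|\xi^2-u|>-\infty$. Therefore $T$ is almost surely invertible, and $E\log|\det T|\ge-Cm\log(2n)$.

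Altogether, $I(\pi;X,Y)\le np\kappa^2+Cn^2\log p$. So (11) holds for $\kappa^2=c\lambda^2$ and $n\le c\sqrt p$. Lemma 1 supplies the matching upper bound. ∎

### G Proof of Theorem 3

Let $S=Y^TY/n$, and let $\xi$ be the diagonal of $S-\Xi$. Its covariance is the Hadamard product $(2/n)\,\Xi\circ\Xi$, whose eigenvalues lie in $[2L^{-2}/n,\,2L^2/n]$. Thus $E\|\xi\|^2\ge cp/n$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\|\xi\|^2\le\frac{16L}{n}\sum_kE(\xi_k^2S_{kk})\le Cp/n^2 .$$
Let $\mathcal V$ be the span of the all-ones vector and the diagonal of $\Xi$. The projection of $\xi$ onto $\mathcal V$ has second moment at most $C/n$. By the Chebyshev and Markov inequalities, with probability at least $1-C/p$,
$$\operatorname{dist}^2(\xi,\mathcal V)\ge cp/n,\qquad\operatorname{tr}S/q\le2L .$$

Work on this event. Stationarity of (3) in the diagonal entries gives $(\hat\Theta^{-1})_{kk}=S_{kk}+\lambda'$. Here $\lambda'=\lambda_2$ if the diagonal is penalized, and $\lambda'=0$ otherwise.

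Fix $t>0$ and let $e=\|t\hat\Theta-\Theta\|_F$. If $e\le1/(2L)$, then
$$\|\hat\Theta^{-1}-t\Xi\|_F\le2L^2te,\qquad\hat\Theta^{-1}\succeq\frac t{2L}I .$$
Taking traces in the second inequality gives $t\le2L(2L+1)$. The diagonal of the first then gives $\operatorname{dist}(\xi,\mathcal V)\le Ce$. Hence either $e>1/(2L)$ or $e^2\ge cp/n$. ∎
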